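\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On Guaranteed Energy Transfer over Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity-energy region of the multiple access channel, found by Fouladgar and Simeone, requires only that the probability of an energy shortage vanish on average over the messages. This paper studies two stronger guarantees. Under the first, the probability of a shortage must decay exponentially in its size, at a prescribed rate $\lambda$. A single-letter region is shown to give the exact weighted sum-rate, at all cost and energy levels, for almost every discrete channel with at least as many outputs as input pairs, provided that $\lambda$ is below a threshold that depends on the channel, the energy function and the positive weights. Under the second, the energy must be delivered for every pair of messages. For the Gaussian channel and an explicit range of energy levels, the whole region is determined, and is achieved by time division on top of a common carrier. Examples show that neither characterization holds without restrictions. The bound on the time-sharing alphabet in the original theorem is also corrected, from four to five.
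\end{abstract}

\section{Introduction}

A receiver that is powered by the signal it decodes stops working when that signal carries too little energy. A single transmitter can limit this risk by using only codewords that are rich in energy. Two transmitters face a harder task, since the received energy depends on how their codewords combine, and neither knows what the other is sending.

Varshney \cite{varshney} characterized the trade-off between rate and received energy on a point-to-point link. Fouladgar and Simeone \cite[Theorem 1]{fs} obtained the capacity-energy region of the multiple access channel (MAC), and \cite{amor} gave the Gaussian region in closed form, with and without feedback. In these MAC results the probability of a shortage is averaged over the messages and may vanish arbitrarily slowly. Finer energy requirements were studied for one transmitter in \cite{tandon,perlaza}. Recent refinements of the MAC coding theorem \cite{tan,yavas} give second-order rates at a fixed probability of decoding error, with no constraint on the received energy.

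Two other lines of work are close to ours. References \cite{az,yac} bound the distance between two sets of sequences, or the probability of their product, in terms of the sizes of the sets. In our setting this corresponds to a decoder that sees both inputs without noise. Yavas and Tan \cite{yavas} use a rank condition to turn weak dependence among the outputs of a MAC into weak dependence among its inputs. We use a condition of the same kind, but at the scale of large deviations.

In this paper, we ask what becomes of the region of \cite{fs} when the energy is guaranteed in a stronger sense. To our knowledge, no matching converse was available for a noisy MAC under either of the following criteria.
\begin{itemize}
\item \textbf{Exponential energy guarantee:} In Sec.~\ref{sec:dm}, a shortage of $n\epsilon$ energy units in $n$ channel uses must have probability at most $e^{-n\lambda\epsilon+o(n)}$. We give an achievable region for every discrete memoryless MAC, which tends to the region of \cite{fs} as $\lambda\to0$. Under a rank condition and for small $\lambda>0$, we prove an exactly matching converse in a specified range of directions.
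\item \textbf{Per-message energy guarantee:} In Sec.~\ref{sec:g}, the energy must be delivered over the Gaussian MAC whichever messages are sent. When the required energy exceeds what uncorrelated inputs supply, at most one boundary point of the known region with two positive rates remains achievable. For an explicit interval of energy levels, we determine the entire region.
\end{itemize}
Both converses couple the two codebooks, in a way that lowers the received energy, while gradually revealing noisy information about the codewords. Sequential coupling goes back to Marton \cite{marton}. The gradual revelation is Eldan's stochastic localization \cite{eldan,chen}, and couplings through a shared Brownian motion are used, e.g., in \cite{emz}.

\section{Multiple Access Channel With Exponential Energy Guarantee}\label{sec:dm}

Consider a discrete memoryless MAC (DM-MAC) $W(y|x_1,x_2)$ with finite alphabets, input costs $c_k:\mathcal X_k\to\mathbb R_+$, budgets $P_k\ge\min c_k$, and energy function $b:\mathcal Y\to[0,b_{\max}]$. Logarithms are natural. A code of length $n$ consists of:
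\begin{itemize}
\item two independent and uniformly distributed messages $M_1$ and $M_2$;
\item two deterministic encoders, all of whose codewords satisfy $\sum_{i=1}^n c_k(x_{ki})\le nP_k$;
\item a decoder, whose average probability of error is denoted by $P_e^{(n)}$.
\end{itemize}
Write $b^n(y^n)=\frac1n\sum_i b(y_i)$ and fix $\lambda>0$. A nonnegative triple $(R_1,R_2,B)$ is \emph{$\lambda$-achievable} if there are codes with rates tending to $(R_1,R_2)$ such that $P_e^{(n)}\to0$ and
\begin{equation}\label{eq:tail}
\limsup_{n\to\infty}\frac1n\log\Pr[b^n(Y^n)<B-\epsilon]\le-\lambda\epsilon\qquad\text{for all }\epsilon>0 .
\end{equation}
The closure of the set of these triples is $\mathcal C_\lambda(P_1,P_2)$. In \cite{fs}, the probability in (\ref{eq:tail}) only has to vanish. The parameter $\lambda$ plays the role of the quality-of-service exponent in the theory of effective capacity \cite{wu}.

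Condition (\ref{eq:tail}) is equivalent to
\begin{equation}\label{eq:mgf}
\limsup_{n\to\infty}\frac1n\log\E\big[e^{-\lambda nb^n(Y^n)}\big]\le-\lambda B .
\end{equation}
Indeed, (\ref{eq:mgf}) implies (\ref{eq:tail}) by the Chernoff bound. Conversely, split the range of $b^n(Y^n)$ at the points $B-\epsilon,B-2\epsilon,\dots$. Under (\ref{eq:tail}), each of the finitely many pieces contributes at most $e^{-\lambda n(B-\epsilon)+o(n)}$ to the expectation, and $\epsilon$ is arbitrary.

\subsection{Capacity-Energy Region}

Define
\[
\beta(x_1,x_2)=\E[b(Y)|x_1,x_2],\qquad
\beta_\lambda(x_1,x_2)=-\frac1\lambda\log\E\big[e^{-\lambda b(Y)}\big|x_1,x_2\big],
\]
and extend both functions bilinearly, so that $\beta(p_1,p_2)=\sum p_1(x_1)p_2(x_2)\beta(x_1,x_2)$. For input pmfs $p_1,p_2$, let
\begin{equation}\label{eq:e}
e_\lambda(p_1,p_2)=\min_V\Big\{\E_V[\beta_\lambda(X_1,X_2)]+\frac1\lambda I_V(X_1;X_2)\Big\},
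\end{equation}
where $V$ ranges over the couplings of $p_1$ and $p_2$. This entropic transport cost is continuous in $(p_1,p_2)$ and satisfies
\begin{equation}\label{eq:sandwich}
\beta(p_1,p_2)-\lambda b_{\max}^2/8\le e_\lambda(p_1,p_2)\le\beta_\lambda(p_1,p_2)\le\beta(p_1,p_2).
\end{equation}
For the first inequality, write $I_V=D(V\|p_1p_2)$, drop the marginal constraints and apply Hoeffding's lemma. The second follows by taking $V=p_1p_2$, and is an equality if either input is deterministic. The third is Jensen's inequality.

Let $\mathcal R_\lambda(P_1,P_2)$ be the set of nonnegative triples such that
\begin{subequations}\label{eq:region}
\begin{align}
R_1&\le I(X_1;Y|X_2,Q),\\
R_2&\le I(X_2;Y|X_1,Q),\\
R_1+R_2&\le I(X_1,X_2;Y|Q),\\
B&\le\sum_q p(q)\,e_\lambda\big(p_1(\cdot|q),p_2(\cdot|q)\big)\label{eq:regionB}
\end{align}
\end{subequations}
for some pmf $p(q)p_1(x_1|q)p_2(x_2|q)$, with $Q$ finite, that satisfies $\E[c_k(X_k)]\le P_k$ for $k=1,2$. This set is convex and compact. The region of \cite{fs} has $\E[b(Y)]$ on the right of (\ref{eq:regionB}), and by (\ref{eq:sandwich}) it is the limit of $\mathcal R_\lambda$ as $\lambda\to0$.

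The converse uses the following conditions.
\begin{itemize}
\item[(A)] For each $k$ and each $a\in\mathcal X_k$ there is a function $\phi_{k,a}$ with $\E[\phi_{k,a}(Y)|x_1,x_2]=1\{x_k=a\}$ for all $(x_1,x_2)$.
\item[(B)] All entries of $W$ are positive, and $\beta(x_1,x_2)+\beta(x_1',x_2')\ne\beta(x_1,x_2')+\beta(x_1',x_2)$ whenever $x_1\ne x_1'$ and $x_2\ne x_2'$.
\end{itemize}
Condition (A) holds if the pmfs $W(\cdot|x_1,x_2)$ are linearly independent. Hence, if $b$ is not constant and $|\mathcal Y|\ge|\mathcal X_1||\mathcal X_2|$, both conditions hold for Lebesgue-almost every $W$. If $b$ is constant, the problem reduces to the ordinary MAC with input costs.

\begin{thm}\label{thm:dm}
(a) For every DM-MAC and every $\lambda>0$, we have $\mathcal R_\lambda(P_1,P_2)\subseteq\mathcal C_\lambda(P_1,P_2)$. In (\ref{eq:region}) it suffices to take $|\mathcal Q|\le5$.

(b) Under (A), there is $\lambda_0>0$, depending only on $W$ and $b$, such that $\mu_1R_1+\mu_2R_2+\nu B$ has the same maximum over the two regions whenever $\mu_1,\mu_2,\nu\ge0$,
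\[
\lambda\le\lambda_0\qquad\text{and}\qquad\lambda\nu\le\lambda_0\min\{\mu_1,\mu_2\}.
\]

(c) Under (A) and (B), there is $\lambda_1>0$, depending only on $W$ and $b$, with the following property. If $\mu_1,\mu_2>0$ and $\lambda\le\lambda_1\min\{\mu_1/\mu_2,\mu_2/\mu_1\}$, then, for all $P_1$, $P_2$ and $B$, the two regions allow the same values of $\mu_1R_1+\mu_2R_2$ at energy $B$.
\end{thm}

The loss with respect to \cite{fs} has two parts. Passing from $\beta$ to $\beta_\lambda$ accounts for the noise, and would be needed with a single encoder as well. Passing from $\beta_\lambda$ to $e_\lambda$ accounts for the rare message pairs whose codewords combine badly. Within the scope of (b) and (c), no codebook design handles these pairs better than constant composition coding with time sharing.

\begin{IEEEproof}
We prove (a) here, and (b) and (c) in Appendix A. Assign $n_q=\lfloor np(q)\rfloor$ positions to each $q$. On these positions, prescribe for encoder $k$ the composition with $\lfloor np(q)p_k(x|q)\rfloor$ copies of each letter $x$, completed with a cheapest letter. The unassigned positions also carry a cheapest letter, so the cost constraints hold. Draw all codewords independently and uniformly subject to these compositions. The average probability of error of this ensemble vanishes at rates strictly within the three rate bounds in (\ref{eq:region}) \cite{liu}.

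On the positions assigned to $q$, the transmitted codewords have joint type $V$ with probability at most $e^{-n_qI_V(X_1;X_2)+O(\log n)}$, and $V$ must have the prescribed marginals. Given $V$, these positions contribute the factor $e^{-\lambda n_q\E_V[\beta_\lambda]}$ to the expectation in (\ref{eq:mgf}). Summing over the polynomially many types, the ensemble average of this expectation is at most
\[
\exp\Big(-\lambda n\sum_qp(q)\,e_\lambda\big(p_1(\cdot|q),p_2(\cdot|q)\big)+o(n)\Big).
\]
By Markov's inequality, some code is within a factor of three of both ensemble averages. This proves the inclusion.

For the cardinality bound, recall that the rate pentagon in (\ref{eq:region}) is the average of the pentagons for the individual values of $Q$ \cite[Ch.~4]{egk}. As $(p_1,p_2)$ varies and $(R_1,R_2)$ ranges over its pentagon, the vector $(R_1,R_2,e_\lambda,\E[c_1],\E[c_2])$ describes a compact connected subset of $\mathbb R^5$. By the Fenchel--Eggleston--Carath\'eodory theorem, each point of its convex hull is a mixture of five of its points.
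\end{IEEEproof}

\subsection{Examples}

\emph{1) Condition (A) cannot be dropped.} Let $X_k\in\{-1,1\}$, $Y=X_1+X_2$ and $b(y)=y^2$, with no input costs, and fix any $\lambda>0$. Here $\beta_\lambda=2+2x_1x_2$.

For two signs with means $m=(m_1,m_2)$, let $\psi_w(m)$ be the minimum of $I_V+w\E_V[X_1X_2]$ over their couplings. Let $V_0\propto e^{-wx_1x_2}$, which has correlation $r=-\tanh w$, and let $u$ be the uniform pmf. The quantity being minimized equals $D(V\|V_0)-D(p_1\|u)-D(p_2\|u)-\log\cosh w$. The minimum of $D(V\|V_0)$ is the Cram\'er transform of $(X_1,X_2)\sim V_0$ at $m$. This is an even function whose Hessian at zero is the inverse covariance matrix. Therefore
\begin{equation}\label{eq:psi}
\psi_w(m)=-\log\cosh w+\frac{r^2\|m\|^2-2rm_1m_2}{2(1-r^2)}+O(\|m\|^4).
\end{equation}
In particular, $e_\lambda=2+\psi_{2\lambda}(m)/\lambda\le B_0+O(\|m\|^2)$, where $B_0=2-\lambda^{-1}\log\cosh2\lambda$.

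Let $p_0$ be the output pmf for uniform inputs. It is sub-Gaussian with variance proxy $2$, so $D(p_Y\|p_0)\ge(m_1+m_2)^2/4$ and
\[
H(Y)=\tfrac32\log2+\tfrac{\log2}{2}m_1m_2-D(p_Y\|p_0)\le\tfrac32\log2-\tfrac{\log2}{4}\|m\|^2 .
\]
Thus, for all small $\nu>0$, the maximum of $R_1+R_2+\nu B$ over $\mathcal R_\lambda$ is $\frac32\log2+\nu B_0$.

Now apply Theorem~\ref{thm:dm}(a) to pairs of channel uses, with opposite correlations at the two encoders. This device also appears in \cite{yavas}. Let $X_k$ be uniform and $X_k'=S_kX_k$, where the signs $S_1,S_2$ are independent of everything else and have means $\delta,-\delta$. By the symmetry between the users, the pmf of $(Y,Y')$ has no term linear in $\delta$. Hence $I(Y;Y')=O(\delta^4)$, and the sum-rate is $\frac32\log2-O(\delta^4)$. With $r=\tanh^22\lambda$, we also have
\[
\E\big[e^{-\lambda(b(Y)+b(Y'))}\big|S_1,S_2\big]=e^{-2\lambda B_0}(1+rS_1S_2).
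\]
Keep only the marginal constraints on $S_1$ and $S_2$ in (\ref{eq:e}), with $I_V$ written as a divergence, and use (\ref{eq:psi}). This shows that the guaranteed energy per channel use is at least
\[
B_0+\frac{r\delta^2}{2\lambda(1-r)}-O(\delta^4).
\]
A gain of order $\delta^2$ is obtained at a cost $O(\delta^4)$. So \emph{for the adder channel, $\mathcal C_\lambda$ is strictly larger than $\mathcal R_\lambda$ for every $\lambda>0$}, and the conclusion of (b) fails.

\emph{2) Five time-sharing values may be needed.} The above proof of $|\mathcal Q|\le5$ applies also to the region of \cite[Theorem 1]{fs}, where the bound $|\mathcal Q|\le4$ is stated. We show that four values do not always suffice for that region.

Give each input letter a mode in $\{1,\dots,5\}$. Encoder $k$ has two letters of mode $k$ and one letter of each other mode. The output is $(X_1,X_2)$ if the modes agree, and an erasure otherwise. The energy is $0$ for an erasure, $\Lambda+1$ in mode 3, and $\Lambda$ in the other modes. All letters cost one, except that mode 4 is free for encoder 1 and mode 5 is free for encoder 2. Equal time sharing among the modes achieves
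\[
R_1=R_2=\tfrac15\log2,\qquad B=\Lambda+\tfrac15,\qquad P_1=P_2=\tfrac45 .
\]

Suppose that this point were achievable with $|\mathcal Q|\le4$ for arbitrarily large $\Lambda$. The energy constraint forces the erasure probability to be at most $1/\Lambda$ and mode 3 to have probability at least $1/5$. A limit point of the input pmfs therefore causes no erasures. By conditional independence, each value of $Q$ then fixes a single mode. But the rates require modes 1 and 2, the energy requires mode 3, and the costs require modes 4 and 5, a contradiction.

\section{Gaussian Multiple Access Channel With Per-Message Energy Guarantee}\label{sec:g}

We now turn to the channel $Y=X_1+X_2+Z$, with $Z\sim\mathcal N(0,1)$, $c_k(x)=x^2$ and $b(y)=y^2$. Codes are defined as before, and the probability of error is still averaged over the messages. Condition (\ref{eq:tail}) is replaced by
\begin{equation}\label{eq:every}
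\max_{m_1,m_2}\Pr[b^n(Y^n)<B-\epsilon\mid M_1=m_1,M_2=m_2]\to0\qquad\text{for all }\epsilon>0 .
\end{equation}
Thus the energy constraint, like the input costs, applies to all messages. For given $P_1,P_2,B$, let $\mathcal G$ be the set of achievable rate pairs. It is closed by a diagonal argument. We set
\[
\rho=\tfrac12(B-1-P_1-P_2)
\]
and assume that $0<\rho<\sqrt{P_1P_2}$. That is, $B$ lies strictly between the energies supplied by uncorrelated and by fully coherent inputs.

\subsection{Capacity-Energy Region}

Let $C(s)=\frac12\log(1+s)$ and $g(s)=(1+s)\log(1+s)-s$, and define the convex set
\[
\mathcal V=\{(v_1,v_2)\in[0,P_1]\times[0,P_2]:(P_1-v_1)(P_2-v_2)\ge\rho^2\}.
\]
Here $v_k$ is the power that carries information, and the rest feeds a common carrier. Under the criterion of \cite{fs}, the achievable region is the union $\mathcal S$, over $\mathcal V$, of the pentagons \cite{amor}
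\begin{equation}\label{eq:pent}
R_1\le C(v_1),\qquad R_2\le C(v_2),\qquad R_1+R_2\le C(v_1+v_2).
\end{equation}
Let $\mathcal T$ be the union, over $\mathcal V$ and $\tau\in[0,1]$, of the time-division rectangles
\begin{equation}\label{eq:td}
R_1\le\tau C\Big(\frac{v_1}{\tau}\Big),\qquad R_2\le(1-\tau)C\Big(\frac{v_2}{1-\tau}\Big),
\end{equation}
where a slot of zero length has zero rate.

\begin{thm}\label{thm:g}
Let $0<\rho<\sqrt{P_1P_2}$.

(a) We have $\mathcal T\subseteq\mathcal G$, and every pair in $\mathcal G$ satisfies
\begin{equation}\label{eq:outer}
\sum_{k=1}^2\frac{2(1+s_k)R_k-P_k}{g(s_k)}+\frac{2\rho}{\sqrt{g(s_1)g(s_2)}}\le1\qquad\text{for all }s_1,s_2\in(0,1].
\end{equation}

(b) We have $\mathcal G=\mathcal T$ whenever
\begin{equation}\label{eq:cond}
P_1P_2-\rho^2\le\tfrac78\min\{\rho,P_1,P_2\}.
\end{equation}

(c) Whether or not (\ref{eq:cond}) holds, $\mathcal G$ contains at most one boundary point of $\mathcal S$ with $R_1,R_2>0$. Such a point maximizes the sum-rate over $\mathcal S$.
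\end{thm}

For all $P_1$ and $P_2$, condition (\ref{eq:cond}) holds on a nonempty interval of energy levels that ends at the coherent maximum.

\begin{IEEEproof}
For achievability, split the block into slots of relative lengths $\tau$ and $1-\tau$. In its own slot, encoder $k$ uses a capacity-achieving spherical code of energy $nv_k$ in the subspace of vectors whose entries sum to zero. It adds the constant $\sqrt{P_k-v_k}$ throughout the block. The two subspaces and the constant vector are mutually orthogonal, so the rates (\ref{eq:td}) are achievable. Moreover, every pair of codewords satisfies
\[
\tfrac1n\|x_1^n+x_2^n\|^2=P_1+P_2+2\sqrt{(P_1-v_1)(P_2-v_2)}\ge B-1 .
\]
Given the messages, $b^n(Y^n)$ has mean $1+\|x_1^n+x_2^n\|^2/n$ and variance $O(1/n)$, uniformly over the codewords. This gives (\ref{eq:every}). The converse statements are proved in Appendix B.
\end{IEEEproof}

\subsection{Example}

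Let $P_1=P_2=P$, so that the range under study is $2P+1<B<4P+1$. Condition (\ref{eq:cond}) becomes $P^2-\rho^2\le7\rho/8$. For $P=1$, the range is $(3,5)$ and the region is determined for $B\ge4.31$. For $P=1/4$, the range is $(1.5,2)$ and the region is determined for $B\ge1.64$. The fraction of the range that is covered tends to one as $P\to0$.

For every $P$, the choice $v_1=v_2=P-\rho$, $\tau=1/2$ attains the largest sum-rate in $\mathcal S$, namely $\frac12\log(4P+2-B)$. By Theorem~\ref{thm:g}(c), \emph{every other boundary point with two positive rates is lost when the energy must be delivered for all messages}.

Some restriction is needed in (b). Take $\rho=\frac12\sqrt{P_1P_2}$, and superimpose two spherical codes of powers $v_k=P_k/4$, both orthogonal to the carrier. By the Cauchy--Schwarz inequality, all codeword pairs have inner product at least $n(\frac34-\frac14)\sqrt{P_1P_2}=n\rho$. Hence the pentagon (\ref{eq:pent}) for these powers lies in $\mathcal G$. For $P_1=P^2$, $P_2=P$ and $P\to\infty$, it contains a point with $R_1+2R_2=\frac32\log P-O(1)$. In contrast, $R_1+2R_2\le\log P+O(1)$ on $\mathcal T$.

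\section{Conclusions}

Once the received energy has to be guaranteed beyond the typical messages, the way in which two independent codewords can combine affects the achievable rates. We have computed this effect exactly in two regimes. For the DM-MAC, the optimal trade-off remains open for large $\lambda$, for very unequal weights, and for channels that violate (A). For the Gaussian MAC, the full region remains open when (\ref{eq:cond}) fails. The examples show that general solutions will require other coding schemes.

\appendices

\section*{Appendix A: Converse Proof for Theorem 1}

The converse rests on the following inequality. It says that dependence across time can raise the guaranteed energy only by $O(\lambda)$ times the output entropy that it removes.

\begin{lem}\label{lem:dm}
Under (A), there are $\lambda_*,\kappa>0$, depending only on $W$ and $b$, such that the following holds for $0<\lambda\le\lambda_*$ and all $n$. If $X_1^n$ and $X_2^n$ are independent and $X_{ki}$ has pmf $\bar p_{ki}$, then
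\begin{equation}\label{eq:key}
-\frac1\lambda\log\E\Big[e^{-\lambda\sum_ib(Y_i)}\Big]\le\sum_{i=1}^ne_\lambda(\bar p_{1i},\bar p_{2i})+\kappa\lambda\sum_{i=1}^nI(Y_i;Y^{i-1}).
\end{equation}
\end{lem}

\begin{IEEEproof}
All implied constants depend only on $W$ and $b$. Norms are Euclidean, and $\lambda$ is assumed small. Put $K=e^{-\lambda\beta_\lambda}$, so that $e^{-\lambda b_{\max}}\le K\le1$.

\emph{Step 1: Potentials.} Given $(p_1,p_2)$, consider the matrix scaling equations \cite{sinkhorn}
\begin{equation}\label{eq:sink}
e^{-f_1(x_1)}=\sum_{x_2}p_2(x_2)K(x_1,x_2)e^{f_2(x_2)},\qquad
e^{-f_2(x_2)}=\sum_{x_1}p_1(x_1)K(x_1,x_2)e^{f_1(x_1)},
\end{equation}
imposed for all letters. We need a solution that is smooth up to the boundary of the two simplices.

Given $f_1$, define $f_2$ by the second equation, and let $F(f_1)$ be the function then returned by the first. Fix a letter $a_0$ and consider the equation $f_1=F(f_1)-F(f_1)(a_0)$. At $\lambda=0$ its right side vanishes identically. By the implicit function theorem and compactness, it has a solution that is smooth in $(\lambda,p_1,p_2)$ for all small $|\lambda|$ and all pmfs. The measure $V^*=p_1p_2Ke^{f_1+f_2}$ then has second marginal $p_2$ and first marginal $p_1e^{-F(f_1)(a_0)}$. Comparing total masses gives $F(f_1)(a_0)=0$. So (\ref{eq:sink}) holds and $V^*$ is a coupling. Also, by (\ref{eq:sink}), $\max f_k-\min f_k\le\lambda b_{\max}$.

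Every coupling $V$ satisfies $I_V+\lambda\E_V[\beta_\lambda]=D(V\|V^*)+\E_{p_1}[f_1]+\E_{p_2}[f_2]$. Hence
\begin{equation}\label{eq:dual}
\lambda e_\lambda(p_1,p_2)=\E_{p_1}[f_1]+\E_{p_2}[f_2].
\end{equation}
The right side is smooth in $(\lambda,p_1,p_2)$. Taylor's formula in $\lambda$ and (\ref{eq:sandwich}) now give
\begin{equation}\label{eq:taylor}
e_\lambda(p_1,p_2)=\beta(p_1,p_2)+\lambda h_\lambda(p_1,p_2),
\end{equation}
where the second derivatives of $h_\lambda$ in $(p_1,p_2)$ are bounded uniformly in $\lambda$.

\emph{Step 2: A joint observation process.} Choose $\theta>0$ such that
\begin{equation}\label{eq:theta}
(e^{2\theta}-1)\sum_a|\phi_{k,a}(y)|\le1\qquad\text{for all }k\text{ and }y .
\end{equation}
Let $T_k(u|x)=(1+\theta1\{u=x\})/(|\mathcal X_k|+\theta)$ for $u,x\in\mathcal X_k$. These stochastic matrices are invertible. Since $K=1+O(\lambda)$, there is a matrix $K'=1+O(\lambda)$, positive for small $\lambda$, such that
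\begin{equation}\label{eq:factor}
K(x_1,x_2)=\sum_{u_1,u_2}T_1(u_1|x_1)T_2(u_2|x_2)K'(u_1,u_2).
\end{equation}

We construct random pairs $U_i=(U_{1i},U_{2i})$ and random pmfs $L_k^i$ on $\mathcal X_k^n$, starting from the law $L_k^0$ of $X_k^n$. Given $U^{i-1}$, let $p_{ki}$ be the marginal of the $i$th symbol under $L_k^{i-1}$. Let $f_{1i},f_{2i}$ be the potentials for $(p_{1i},p_{2i})$, and put
\[
z_{ki}(u)=\sum_xp_{ki}(x)e^{f_{ki}(x)}T_k(u|x),\qquad
\pi_i(u_1,u_2)=K'(u_1,u_2)z_{1i}(u_1)z_{2i}(u_2).
\]
By (\ref{eq:sink}) and (\ref{eq:factor}), $\pi_i$ is a pmf. Draw $U_i\sim\pi_i$ and set
\begin{equation}\label{eq:update}
L_k^i(x^n)=L_k^{i-1}(x^n)\,\frac{e^{f_{ki}(x_i)}T_k(U_{ki}|x_i)}{z_{ki}(U_{ki})}.
\end{equation}

Again by (\ref{eq:sink}) and (\ref{eq:factor}), the function
\[
\widetilde T_{ki}(u_1,u_2|x)=\pi_i(u_1,u_2)\,\frac{e^{f_{ki}(x)}T_k(u_k|x)}{z_{ki}(u_k)}
\]
sums to one over $(u_1,u_2)$ for each $x$. So it is a channel, and $L_k^{i-1}(x^n)\widetilde T_{ki}(U_i|x_i)=\pi_i(U_i)L_k^i(x^n)$. Consequently, for each $k$ separately, $U^n$ has the law of the observations obtained by passing the symbols of $X_k^n$ through the adaptive channels $\widetilde T_{ki}$, and $L_k^i$ is the posterior given $U^i$. In particular, $L_1^i$ and $L_2^i$ are martingales in the filtration of $U^i$. Thus $\delta_{ki}=p_{ki}-\bar p_{ki}$ has mean zero.

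\emph{Step 3: The energy.} Consider the pmf $V(u^n,x_1^n,x_2^n)=L_1^n(x_1^n)L_2^n(x_2^n)\prod_i\pi_i(u_i)$. By (\ref{eq:update}),
\[
V=L_1^0(x_1^n)L_2^0(x_2^n)\prod_ie^{f_{1i}(x_{1i})+f_{2i}(x_{2i})}\,T_1(u_{1i}|x_{1i})T_2(u_{2i}|x_{2i})K'(u_i).
\]
Using (\ref{eq:factor}) and then Jensen's inequality, we obtain
\begin{equation}\label{eq:jensen}
\E\Big[e^{-\lambda\sum_ib(Y_i)}\Big]=\E\Big[\prod_iK(X_{1i},X_{2i})\Big]=\E_V\Big[e^{-\sum_{k,i}f_{ki}(X_{ki})}\Big]\ge e^{-\lambda\sum_i\E[e_\lambda(p_{1i},p_{2i})]}.
\end{equation}
The last step uses (\ref{eq:dual}) and the martingale property, by which $X_{ki}$ has conditional pmf $p_{ki}$ given $U^{i-1}$ under $V$.

\emph{Step 4: The two posteriors are nearly uncorrelated.} Fix $i$, and let $\xi_{kj}$ be the change of the $i$th marginal from $L_k^{j-1}$ to $L_k^j$. Then $\delta_{ki}=\sum_{j<i}\xi_{kj}$. Given $U^{j-1}$, the increment $\xi_{kj}$ has mean zero and, by (\ref{eq:update}), depends only on $U_{kj}$. Since $K'=1+O(\lambda)$, the pmf $\pi_j$ equals the product of its marginals times $1+O(\lambda)$. Under that product, $\beta(\xi_{1j},\xi_{2j})$ has mean zero. Therefore
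\[
|\E[\beta(\xi_{1j},\xi_{2j})]|\le O(\lambda)\,\E\big[\|\xi_{1j}\|^2+\|\xi_{2j}\|^2\big].
\]
Increments at different times are uncorrelated, so summing over $j$ gives the same bound with $\delta_{ki}$ in place of $\xi_{kj}$. Now expand (\ref{eq:taylor}) around $(\bar p_{1i},\bar p_{2i})$. The linear terms have mean zero, and hence
\begin{equation}\label{eq:near}
\E[e_\lambda(p_{1i},p_{2i})]\le e_\lambda(\bar p_{1i},\bar p_{2i})+O(\lambda)\,\E\big[\|\delta_{1i}\|^2+\|\delta_{2i}\|^2\big].
\end{equation}

\emph{Step 5: The receiver can simulate the observations.} Fix $k$ and a letter $a_0\in\mathcal X_k$. For $\lambda b_{\max}\le\theta$, we have $\widetilde T_{ki}(u|x)\le e^{2\theta}\widetilde T_{ki}(u|x')$ for all $u,x,x'$. Define
\[
S_i(u|y)=\widetilde T_{ki}(u|a_0)+\sum_a\big[\widetilde T_{ki}(u|a)-\widetilde T_{ki}(u|a_0)\big]\phi_{k,a}(y).
\]
This is nonnegative by (\ref{eq:theta}) and sums to one over $u$. By (A), $\E[S_i(u|Y)|x_1,x_2]=\widetilde T_{ki}(u|x_k)$.

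So drawing $U_i\sim S_i(\cdot|Y_i)$ successively from the actual MAC outputs realizes the observation process of Step 2 for user $k$. In this realization, $U^{i-1}$ is a randomized function of $Y^{i-1}$, and
\[
\delta_{ki}(a)=\E[\phi_{k,a}(Y_i)|U^{i-1}]-\E[\phi_{k,a}(Y_i)].
\]
Pinsker's inequality and data processing give
\[
\E\big[\|\delta_{ki}\|^2\big]\le O(1)\,I(Y_i;U^{i-1})\le O(1)\,I(Y_i;Y^{i-1}).
\]
Together with (\ref{eq:jensen}) and (\ref{eq:near}), this proves (\ref{eq:key}).
\end{IEEEproof}

\emph{Proof of (b).} By symmetry, let $\mu_1\ge\mu_2$. For a product input, define
\[
J(p_1,p_2)=(\mu_1-\mu_2)I(X_1;Y|X_2)+\mu_2I(X_1,X_2;Y).
\]
This is the value of $\mu_1R_1+\mu_2R_2$ at a corner of its pentagon. Take codes for a $\lambda$-achievable triple, and let $\Delta_n=\frac1n\sum_iI(Y_i;Y^{i-1})$. Fano's inequality and the chain rule give
\[
R_1\le\frac1n\sum_iI(X_{1i};Y_i|X_{2i})+o(1),\qquad
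R_1+R_2\le\frac1n\sum_iI(X_{1i},X_{2i};Y_i)-\Delta_n+o(1).
\]
Combining these bounds with (\ref{eq:mgf}) and Lemma~\ref{lem:dm}, we get
\[
\mu_1R_1+\mu_2R_2+\nu B\le\frac1n\sum_i(J+\nu e_\lambda)(\bar p_{1i},\bar p_{2i})+(\kappa\lambda\nu-\mu_2)\Delta_n+o(1).
\]
With $\lambda_0=\min\{\lambda_*,1/\kappa\}$, the coefficient of $\Delta_n$ is not positive. The first term on the right is attained in $\mathcal R_\lambda$ with $Q$ uniform on $\{1,\dots,n\}$, since this choice meets the cost constraints. This proves (b).

\emph{Proof of (c).} Normalize $\mu_1=1\ge\mu_2$. We first show that the two maxima in (b) also agree for large $\nu$. By Jensen's inequality, the left side of (\ref{eq:key}) is at most $\sum_i\beta_\lambda(\bar p_{1i},\bar p_{2i})$. Hence
\begin{equation}\label{eq:large}
\mu_1R_1+\mu_2R_2+\nu B\le\frac1n\sum_i(J+\nu\beta_\lambda)(\bar p_{1i},\bar p_{2i})+o(1).
\end{equation}
Among all mixtures of pairs $(p_1,p_2)$ that meet the cost constraints, choose one that maximizes the mean of $J+\nu\beta_\lambda$. A finite maximizing mixture exists by compactness and Carath\'eodory's theorem.

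Suppose that, in a component of positive weight, each $p_k$ charges two letters $x_k\ne x_k'$. Let $d_k$ be the difference of the point masses at these letters. By (B) and the convergence $\beta_\lambda\to\beta$, the sign of $d_2$ can be chosen so that $\beta_\lambda(d_1,d_2)$ exceeds a positive constant for all small $\lambda$. Since $W$ is positive, the second derivative of $J$ along $(d_1,d_2)$ is bounded uniformly in $p_1,p_2,\mu_2$. So there is $\nu_0>0$, depending only on $W$ and $b$, such that $J+\nu\beta_\lambda$ is strictly convex along this direction for $\nu\ge\nu_0$. Splitting the component equally into $(p_1,p_2)\pm t(d_1,d_2)$, with $t$ small, then preserves the costs and increases the mean, a contradiction.

For $\nu\ge\nu_0$, every component therefore has a deterministic input, and on it $\beta_\lambda=e_\lambda$. By (\ref{eq:large}), the two maxima agree. For $\nu<\nu_0$ they agree by (b), once $\lambda_1\le\min\{\lambda_0,\lambda_0/\nu_0\}$.

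Finally, the image of $\mathcal R_\lambda$ in the $(\mu_1R_1+\mu_2R_2,B)$ plane is convex, compact, and closed under decreasing either coordinate within the nonnegative quadrant. It is thus determined by these maxima for $\nu\ge0$, and so it contains the image of $\mathcal C_\lambda$. Together with (a), this proves (c).

\section*{Appendix B: Converse Proof for Theorem 2}

The next lemma shows that two vectors that carry more information than time division allows admit a coupling with negative correlation. Let $\gamma(s)=1$ for $s\le1$ and $\gamma(s)=(1+s)/(2\sqrt s)$ for $s>1$, so that
\begin{equation}\label{eq:gamma}
\gamma(s)^2=\max_{0\le t\le1}(1-t)(1+st).
\end{equation}

\begin{lem}\label{lem:g}
Let $\Xi_1,\Xi_2$ be finitely supported, zero-mean random vectors in $\mathbb R^n$. Let $Z^n$ be an independent standard Gaussian vector, and let $s_1,s_2>0$. There is a coupling of $\Xi_1$ and $\Xi_2$ such that
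\begin{equation}\label{eq:lemg}
\sum_{k=1}^2\frac{2(1+s_k)I(\Xi_k;\Xi_k+Z^n)-\E[\|\Xi_k\|^2]}{g(s_k)}+\frac{2\gamma(s_1)\gamma(s_2)}{\sqrt{g(s_1)g(s_2)}}\,\E[\langle\Xi_1,\Xi_2\rangle]\le n .
\end{equation}
\end{lem}

\begin{IEEEproof}
First consider one vector $\Xi$ and one parameter $s$. Observe $G_t=t\Xi+Z_t$, where $Z_t$ is an independent standard Brownian motion. Let $a_t$ and $A_t$ be the posterior mean and covariance of $\Xi$ at time $t$. Both are bounded functions of $(t,G_t)$, and $a_t$ is Lipschitz in $G_t$.

We use two standard facts. First, the innovation $N_t=G_t-\int_0^ta_u\,du$ is a standard Brownian motion, and $da_t=A_t\,dN_t$ \cite{ls}. The process $G$ is the unique strong solution of $dG_t=a_t\,dt+dN_t$, so it can be constructed from $N$. Second, with $M(t)=\E[\tr A_t]$, we have $2I(\Xi;\Xi+Z^n)=\int_0^1M(t)\,dt$ \cite{duncan}.

Since $M(t)=\E[\|\Xi\|^2]-\E[\|a_t\|^2]$, the It\^o isometry gives $M'(t)=-\E[\tr A_t^2]$. Define
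\[
\varphi(t)=(1-t)(1+st),\qquad w(t)=\frac{s^2(1-t)}{1+st},\qquad\Gamma_t=\frac{1+st}{s}A_t .
\]
Integrating the derivative of $\varphi M$ over $[0,1]$ yields $-M(0)=\int_0^1(\varphi'M-\varphi\,\E[\tr A_t^2])\,dt$. As $1+s+\varphi'(t)=2s(1-t)$, it follows that
\begin{equation}\label{eq:ident}
2(1+s)I(\Xi;\Xi+Z^n)-\E[\|\Xi\|^2]=\int_0^1w(t)\,\E\big[\tr(2\Gamma_t-\Gamma_t^2)\big]dt .
\end{equation}
Moreover, $\int_0^1w(t)\,dt=g(s)$. So $\sigma(t)=\int_0^tw(u)\,du/g(s)$ is an increasing bijection of $[0,1]$. Its inverse $t(\sigma)$ satisfies $t'=g(s)/w(t)$, and hence $A_t\sqrt{t'}=\Gamma_t\sqrt{g(s)/\varphi(t)}$.

Now apply this construction to both vectors, with time changes $t_k(\sigma)$. Take a single standard Brownian motion $\bar N$ and define the two innovations by
\[
N_{k,t_k(\sigma)}=(-1)^k\int_0^\sigma\sqrt{t_k'(u)}\,d\bar N_u .
\]
Each is a standard Brownian motion on $[0,1]$. Construct the two observation processes from them. Then draw $\Xi_1$ and $\Xi_2$ conditionally independently from their posteriors at time one. This is a coupling of the given laws.

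Write $\Gamma_k$ and $\varphi_k$ for the values at time $t_k(\sigma)$. The matrices $\Gamma_k$ are positive semidefinite, so $\tr(\Gamma_1\Gamma_2)\ge0$. The It\^o isometry and (\ref{eq:gamma}) give
\begin{equation}\label{eq:corr}
\frac{\E[\langle\Xi_1,\Xi_2\rangle]}{\sqrt{g(s_1)g(s_2)}}=-\int_0^1\frac{\E[\tr(\Gamma_1\Gamma_2)]}{\sqrt{\varphi_1\varphi_2}}\,d\sigma\le-\frac1{\gamma(s_1)\gamma(s_2)}\int_0^1\E[\tr(\Gamma_1\Gamma_2)]\,d\sigma .
\end{equation}
By (\ref{eq:ident}), the sum in (\ref{eq:lemg}) is the integral over $\sigma\in[0,1]$ of the expectation of
\[
\sum_k\tr(2\Gamma_k-\Gamma_k^2)=n-\tr\big[(\mathrm{Id}-\Gamma_1-\Gamma_2)^2\big]+2\tr(\Gamma_1\Gamma_2)\le n+2\tr(\Gamma_1\Gamma_2).
\]
Combining this with (\ref{eq:corr}) proves the lemma.
\end{IEEEproof}

\emph{Proof of (\ref{eq:outer}).} Take codes that achieve $(R_1,R_2)$. Given the messages, $b^n(Y^n)$ concentrates uniformly around $1+\|x_1^n+x_2^n\|^2/n$. So (\ref{eq:every}) and the power constraints imply that $\langle x_1^n,x_2^n\rangle\ge n\rho-o(n)$ for all pairs of codewords. Write $X_k^n=\bar x_k+\Xi_k$ with $\bar x_k=\E[X_k^n]$. Every coupling then satisfies
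\begin{equation}\label{eq:allc}
\E[\langle\Xi_1,\Xi_2\rangle]\ge n\rho-\langle\bar x_1,\bar x_2\rangle-o(n).
\end{equation}
Fano's inequality gives $nR_k\le I(\Xi_k;\Xi_k+Z^n)+o(n)$. We also have
\[
\|\bar x_k\|^2+\E[\|\Xi_k\|^2]\le nP_k,\qquad
\frac{2\langle\bar x_1,\bar x_2\rangle}{\sqrt{g(s_1)g(s_2)}}\le\sum_k\frac{\|\bar x_k\|^2}{g(s_k)} .
\]
Substituting these bounds into (\ref{eq:lemg}), with $\gamma(s_k)=1$, gives (\ref{eq:outer}).

\emph{Proof of (b).} Fix $\tau\in(0,1)$. For $r\in(\rho/P_2,P_1/\rho)$, put
\[
v_1=P_1-\rho r,\qquad v_2=P_2-\frac\rho r,\qquad s_1=\frac{v_1}\tau,\qquad s_2=\frac{v_2}{1-\tau}.
\]
Then $(v_1,v_2)\in\mathcal V$. As $r$ increases, $g(s_1)/g(s_2)$ decreases from $\infty$ to $0$. Hence there is a unique $r$, continuous in $\tau$, with $g(s_1)/g(s_2)=r^2$. For this $r$, consider the point
\[
R(\tau)=\big(\tau C(s_1),(1-\tau)C(s_2)\big)\in\mathcal T .
\]
At this point, the two terms of the sum in (\ref{eq:outer}) equal $\tau$ and $1-\tau$, each reduced by $\rho/\sqrt{g(s_1)g(s_2)}$. So $R(\tau)$ meets (\ref{eq:outer}) with equality.

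We next check that $s_1,s_2\le1$. If $s_1>1$, then $s_2^2/2\ge g(s_2)>g(1)/r^2$. Since $\sqrt{2g(1)}>7/8$, this gives $s_2>7/(8r)$, and therefore
\[
1=\frac{v_1}{s_1}+\frac{v_2}{s_2}<\frac87(v_1+rv_2).
\]
The function $v_1+rv_2$ is affine in $r$, with endpoint values $(P_1P_2-\rho^2)/P_2$ and $(P_1P_2-\rho^2)/\rho$. Both are at most $7/8$ by (\ref{eq:cond}), a contradiction. The argument for $s_2$ is symmetric.

On $(0,1]$, the ratios $g(s)/s^2$ and $C(s)/s$ are bounded away from zero and infinity, and so is $r$. Thus $R_1(\tau)/R_2(\tau)$ is within constant factors of $\tau/(1-\tau)$. By continuity, the curve $R(\tau)$ meets every ray in the open positive quadrant. The points of a ray up to the intersection lie in $\mathcal T$, and those beyond it violate (\ref{eq:outer}). The nonnegative pairs that satisfy (\ref{eq:outer}) form a convex set with nonempty interior, so those on the axes are limits of such pairs in the open quadrant. Since $\mathcal T$ is closed, $\mathcal G\subseteq\mathcal T$.

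\emph{Proof of (c).} Let $(R_1,R_2)\in\mathcal G$ be a boundary point of $\mathcal S$ with positive rates. Pass to a subsequence on which $\E[\|\Xi_k\|^2]/n\to v_k$. The usual Gaussian converse gives (\ref{eq:pent}), and
\[
\langle\bar x_1,\bar x_2\rangle\le n\sqrt{(P_1-v_1)(P_2-v_2)}+o(n).
\]
Using the independent coupling in (\ref{eq:allc}) shows that $(v_1,v_2)\in\mathcal V$. In fact $(P_1-v_1)(P_2-v_2)=\rho^2$, since otherwise both $v_k$ could be increased and the point would be interior to $\mathcal S$. The right side of (\ref{eq:allc}) is therefore at least $-o(n)$. Lemma~\ref{lem:g} now gives
\[
\sum_k\frac{2(1+s_k)R_k-v_k}{g(s_k)}\le1\qquad\text{for all }s_1,s_2>0 .
\]

Since $0<R_k<v_k/2$, we can choose $s_k$ with $C(s_k)/s_k=R_k/v_k$. With $\tau_k=v_k/s_k$, we have $R_k=\tau_kC(v_k/\tau_k)$, and the last inequality reads $\tau_1+\tau_2\le1$. In particular $\tau_k<1$, so $R_k<C(v_k)$ for both users.

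As the point is on the boundary of $\mathcal S$, the sum-rate bound in (\ref{eq:pent}) must be tight. By strict concavity of $C$, this forces $s_1=s_2$, that is, $R_1/R_2=v_1/v_2$. Furthermore, $(v_1,v_2)$ must be a local maximizer of $v_1+v_2$ on $\mathcal V$, or else a nearby pentagon would contain the point in its interior. It is a global maximizer because $\mathcal V$ is convex. This maximizer is unique, since the hyperbola $(P_1-v_1)(P_2-v_2)=\rho^2$ contains no segment. Hence $(R_1,R_2)$ is uniquely determined and maximizes the sum-rate over $\mathcal S$.

\end{document}
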